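# Unregularized Online Learning Algorithms with Vanishing Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether unregularized online classification in a reproducing kernel Hilbert space still converges when the $t$-th example is replaced by an arbitrary one with probability $\varepsilon_t\to0$. The averaged iterate always does. For the last iterate we find the exact condition. If the loss grows like $|s|^q$ and $\varepsilon_t$ is nonincreasing, then, under the step size condition of Ying and Zhou, convergence holds for all problems if and only if $\varepsilon_t(1+\sum_{j<t}\gamma_j\varepsilon_j)^{q/2}\to0$. For step sizes $\gamma_t\asymp t^{-\theta}$ and $\varepsilon_t\asymp t^{-\beta}$, this reads $\beta>q(1-\theta)/(q+2)$.

We also show that vanishing contamination can cause failure for every universal kernel, whenever the inputs have no atoms and the label noise is bounded below. For the logistic loss, rare examples that are scheduled in advance and carry the Bayes label can nearly triple a small Bayes error, infinitely often. For the $q$-norm SVM loss, the error can be driven to that of the worst classifier.

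**Keywords:** Learning theory, Online learning, Reproducing kernel Hilbert space, Last iterate, Huber contamination

## 1 Introduction

Let $\mathcal X$ be a complete separable metric space, and let $\rho$ be a probability measure on $\mathcal Z=\mathcal X\times\{\pm1\}$ with marginal $\rho_{\mathcal X}$. The misclassification error of $g:\mathcal X\to\mathbb R$ and its generalization error for a loss $\phi$ are
$$\mathrm{er}(g)=\rho\{\operatorname{sgn}g(x)\ne y\},\qquad \mathcal E(g)=\int_{\mathcal Z}\phi(yg(x))\,d\rho ,$$
where $\operatorname{sgn}0=1$. The *Bayes label* at $x$ is the more likely label. With $p(x)=\min_y\rho(y|x)$, the Bayes error is $\mathrm{er}^*=\int p\,d\rho_{\mathcal X}$.

Let $G$ be a Mercer kernel with $\kappa=\sup_x\sqrt{G(x,x)}<\infty$. Write $\mathcal H_G$ for its reproducing kernel Hilbert space (RKHS) and $G_x=G(x,\cdot)$. We call $(\mathcal X,G,\rho)$ a *problem* if $\mathcal E$ has a minimizer $g_{\mathcal H}$ in $\mathcal H_G$. The problem is *well specified* if $g_{\mathcal H}$ also minimizes $\mathcal E$ over all measurable functions. The losses and the algorithm are those of Ying and Zhou [18].

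**Definition 1.** A convex differentiable function $\phi:\mathbb R\to[0,\infty)$ is *$\alpha$-activating*, $0<\alpha\le1$, if $\phi'(0)<0$ and $|\phi'(s)-\phi'(\tilde s)|\le L|s-\tilde s|^\alpha$ for some $L$ and all $s,\tilde s$.

**Algorithm 1.** Start from $g_1=0$. On receiving $z_t=(x_t,y_t)$, set
$$g_{t+1}=g_t-\gamma_t\phi'(y_tg_t(x_t))\,y_tG_{x_t}.$$

For i.i.d. examples, [18, Theorem 1] gives $\mathbb E[\mathcal E(g_t)]\to\mathcal E(g_{\mathcal H})$ whenever the positive step sizes satisfy
$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^{1+\alpha}<\infty.\tag{1.1}$$
Lei, Shi and Guo [9] added almost sure convergence, and Liu and Zhou [10] obtained general last-iterate rates. These results use unbiased gradients.

Two features of [18] suggest a different question. First, the progress of one step is bounded below by a quantity with $\mathbb E\|g_t-g_{\mathcal H}\|_G^2$ in its denominator, so the guarantee weakens as the norm grows. Second, Lemma 4 there, on the pairwise form of the algorithm, bounds the norm by the square root of the accumulated step size for *every* data sequence. Arbitrary examples can therefore inflate the norm only slowly, but the inflation might make later ones more harmful. How often can arbitrary examples occur before the last iterate stops converging? We use Huber's model [7] to make this precise.

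**Definition 2.** Let $\varepsilon_t\in[0,\frac12]$ be deterministic. A stream $\{z_t\}$ is *$\{\varepsilon_t\}$-contaminated* if, given the past, $z_t$ has law $(1-\varepsilon_t)\rho+\varepsilon_tQ_t$. Here $Q_t$ is any probability measure on $\mathcal Z$ and may depend on the past. The stream is *oblivious* if the $Q_t$ are fixed in advance.

Contamination biases the gradient. The usual supermartingale argument [13] absorbs the bias when $\sum_t\gamma_t\varepsilon_t<\infty$, and non-summable bias has been treated for bounded trajectories in finite dimension [15]. Online kernel learning with converging marginals was studied in [6, 14], with regularization. Huber contamination is handled in [5] through regret bounds, which control averages of the iterates.

Attacks on online gradient descent appear in [11, 16, 17]. They concern finite-dimensional models with a given budget or fraction of poisoned examples. The idea of preparing a model and then triggering the damage was demonstrated experimentally in [12]. Correctly labelled insertions are studied in [17] and, for batch learners, in [8]. To our knowledge, it has not been determined which vanishing contamination the last iterate tolerates on a fixed problem.

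Our first purpose is to give a necessary and sufficient condition. Sufficiency adapts the recursion of [18]. Necessity comes from an attack that stores a large norm in a harmless direction and then moves it to a harmful one.

Our second purpose is to show that failure needs neither a special kernel nor unusual examples. The proof superposes many small perturbations on separated time scales, a mechanism familiar from the failure of maximal regularity in the supremum norm [1]. We handle the nonlinearity with Young measures [19].

## 2 Main Results

Throughout, $\phi$ is $\alpha$-activating and (1.1) holds. We say that $\phi$ has *order* $q\in[1,2]$ if there are $C_\phi,c_\phi>0$ with
$$|\phi'(s)|\le C_\phi(1+|s|)^{q-1}\quad(s\in\mathbb R),\tag{2.1}$$
$$|\phi'(-s)|\ge c_\phi s^{q-1}\quad(s>0).\tag{2.2}$$
Inequality (2.1) alone always holds with $q=1+\alpha$. Put
$$\Delta(g)=\mathcal E(g)-\mathcal E(g_{\mathcal H}),\quad R_t=\mathbb E[\Delta(g_t)],\quad B_t=1+\sum_{j<t}\gamma_j\varepsilon_j,\quad \omega_t=\varepsilon_tB_t^{q/2}.$$

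**Theorem 1.** *Assume (2.1). There is a constant $C$, depending only on $\phi,q,\kappa,\|g_{\mathcal H}\|_G$ and the step sizes, such that for every $\{\varepsilon_t\}$-contaminated stream and all $S<T$,*
$$R_T\le C\Big\{\max_{S\le t<T}\omega_t+\sum_{t=S}^{T-1}\gamma_t^{1+\alpha}+\Big(\sum_{t=S}^{T-1}\frac{\gamma_t}{B_t}\Big)^{-1}\Big\}.\tag{2.3}$$
*In particular, $\limsup R_t\le C\limsup\omega_t$. Moreover, $\bar g_T=\sum_{t<T}\gamma_tg_t/\sum_{t<T}\gamma_t$ satisfies $\mathbb E[\Delta(\bar g_T)]\to0$ whenever $\varepsilon_t\to0$.*

The statement on $\bar g_T$ is an online-to-batch argument in the manner of [4], included for contrast. For the last iterate, the factor $B_t^{q/2}$ is exactly right.

**Theorem 2.** *Let $\phi$ have order $q$ and let $\{\varepsilon_t\}$ be nonincreasing. The following are equivalent.*

*(i) $\omega_t\to0$.*

*(ii) $R_t\to0$ for every problem and every $\{\varepsilon_t\}$-contaminated stream.*

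*(iii) $\mathbb E[\mathrm{er}(g_t)]\to\mathrm{er}^*$ for every well specified problem and every oblivious $\{\varepsilon_t\}$-contaminated stream.*

For polynomial sequences we also obtain a rate whose contamination term cannot be improved.

**Theorem 3.** *Let $\phi$ have order $q$. Let $\gamma_t=\gamma_1t^{-\theta}$ with $\frac1{1+\alpha}<\theta<1$, and $\varepsilon_t=\varepsilon_1t^{-\beta}$ with $\varepsilon_1>0$ and $\beta\ge0$. Then the statements of Theorem 2 hold if and only if*
$$\beta>\beta^*:=\frac{q(1-\theta)}{q+2}.$$
*If $\beta^*<\beta<1-\theta$, then*
$$R_T=O\big(T^{-(q+2)(\beta-\beta^*)/2}+T^{1-(1+\alpha)\theta}\big),$$
*and $\limsup_T T^{(q+2)(\beta-\beta^*)/2}R_T>0$ for some problem and some oblivious stream.*

**Example 1.** The logistic loss $\log(1+e^{-s})$ has order $1$, so $\beta^*=(1-\theta)/3$. The least square loss $(1-s)^2$ has order $2$, so $\beta^*=(1-\theta)/2$. The $q$-norm SVM loss $(1-s)_+^q$, $1<q\le2$, has order $q$. For comparison, summability of $\gamma_t\varepsilon_t$ requires $\beta>1-\theta$.

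The counterexample behind Theorem 2 uses a problem of our choosing. In the next theorem the problem is given.

**Theorem 4.** *Let $\phi(s)+\phi(-s)$ be strictly convex. Consider any problem in which $\rho_{\mathcal X}$ has no atoms, $\mathcal H_G$ is dense in $L^2(\rho_{\mathcal X})$, and $p\ge p_0>0$. In each of the two cases below, there is an oblivious stream with $\varepsilon_t\to0$ and $Q_t\ll\rho$ such that, almost surely,*
$$\limsup_{t\to\infty}\mathrm{er}(g_t)\ge\mathrm{er}^*+\int(1-2p)\,w\,d\rho_{\mathcal X}.\tag{2.4}$$

*(a) For every such $\phi$, one can take $w$ to be a positive constant depending only on $\phi$ and $p_0$, with every $Q_t$ using only Bayes labels.*

*(b) If $\phi$ is nonincreasing and $\ell=\sup|\phi'|$, one can take*
$$w=\frac{p\ell}{p\ell+(1-2p)|\phi'(0)|},$$
*read as $w=1$ when $\ell=\infty$. If $\phi'<0$ everywhere, only Bayes labels are needed here too.*

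The density assumption holds for every universal kernel on a compact space, such as a Gaussian kernel on a cube. All losses of Example 1 satisfy the convexity assumption.

**Example 2.** For the logistic loss, $w=2p$. A vanishing fraction of examples with Bayes labels gives $\limsup\mathrm{er}(g_t)\ge\int(3p-4p^2)\,d\rho_{\mathcal X}$.

**Example 3.** For the $q$-norm SVM loss, $w=1$. Thus $\limsup\mathrm{er}(g_t)=1-\mathrm{er}^*$, the largest error that any classifier has.

In both examples, the averaged iterate of the same run is consistent.

## 3 Proofs of Main Results

The letters $C,c$ denote positive constants that may change from line to line. Put $a=|\phi'(0)|$. By [18, Proposition 1(a),(d)],
$$\phi(s)\le\phi(\tilde s)+\phi'(\tilde s)(s-\tilde s)+\tfrac{L}{1+\alpha}|s-\tilde s|^{1+\alpha}\tag{3.1}$$
and $|\phi'|^{(1+\alpha)/\alpha}\le C\phi$. Together with Definition 1, the latter gives
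$$|\phi'|^{1+\alpha}+|\phi'|^2\le C(1+\phi),\qquad|\phi'(s)|\le C(1+|s|),\qquad\phi(s)+\phi(-s)\ge a|s|.\tag{3.2}$$
We write $\mathbb E_t$ for expectation given everything before $z_t$, and $\nabla\mathcal E(g)=\int\phi'(yg(x))yG_x\,d\rho$. Each $g_t$ has deterministically bounded norm, so all expectations below are finite.

### 3.1 Proof of the Upper Bound

Constants in this subsection depend only on the quantities listed in Theorem 1. Let $X_t=\|g_t-g_{\mathcal H}\|_G^2$.

**Lemma 1.** $\mathbb E[X_T]+\sum_{t<T}\gamma_tR_t\le CB_T$.

*Proof.* Convexity and (3.2) give, for any example,
$$X_{t+1}\le X_t-2\gamma_t\big[\phi(y_tg_t(x_t))-\phi(y_tg_{\mathcal H}(x_t))\big]+C\gamma_t^2(1+X_t).$$
The bracket has mean $\Delta(g_t)$ under $\rho$. It is always at least $-C$, because $\phi\ge0$ and $|g_{\mathcal H}|\le\kappa\|g_{\mathcal H}\|_G$. Since $2(1-\varepsilon_t)\ge1$,
$$\mathbb E[X_{t+1}]+\gamma_tR_t\le(1+C\gamma_t^2)\mathbb E[X_t]+C\gamma_t\varepsilon_t+C\gamma_t^2.$$
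Iterate, using $\sum_t\gamma_t^2<\infty$. $\square$

**Lemma 2.** *Under (2.1),*
$$R_{t+1}\le(1+C\gamma_t^{1+\alpha})R_t-\frac{\gamma_t}{B_t}\big(cR_t^2-C\omega_t^2\big)+C\gamma_t^{1+\alpha}(1+\omega_t).$$

*Proof.* By (3.1),
$$\Delta(g_{t+1})\le\Delta(g_t)-\gamma_t\langle\nabla\mathcal E(g_t),\phi'(y_tg_t(x_t))y_tG_{x_t}\rangle_G+C\gamma_t^{1+\alpha}|\phi'(y_tg_t(x_t))|^{1+\alpha}.$$
By (2.1), the conditional mean of the inner product is at least
$$\tfrac12\|\nabla\mathcal E(g_t)\|_G^2-C\varepsilon_t(1+X_t)^{\frac{q-1}2}\|\nabla\mathcal E(g_t)\|_G\ \ge\ \tfrac14\|\nabla\mathcal E(g_t)\|_G^2-C\varepsilon_t^2(1+X_t)^{q-1}.$$
Since $\phi(s)\le C(1+|s|)^q$, (3.2) gives
$$\mathbb E_t|\phi'(y_tg_t(x_t))|^{1+\alpha}\le C\big(1+\Delta(g_t)+\varepsilon_t(1+X_t)^{q/2}\big).$$
Now take expectations. The exponents $q-1$ and $q/2$ lie in $[0,1]$, so Jensen's inequality and Lemma 1 allow $1+X_t$ to be replaced by $CB_t$. Note that $\varepsilon_t^2B_t^{q-1}=\omega_t^2/B_t$.

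Finally, convexity gives $\Delta(g_t)\le\|\nabla\mathcal E(g_t)\|_GX_t^{1/2}$. Hence $R_t^2\le CB_t\,\mathbb E\|\nabla\mathcal E(g_t)\|_G^2$, and the claim follows. $\square$

**Proof of Theorem 1.** Let $r_t=R_t/\prod_{j<t}(1+C\gamma_j^{1+\alpha})$, with $C$ from Lemma 2. The products are bounded, so
$$r_{t+1}\le r_t-\eta_t(r_t^2-C_1^2\omega_t^2)+d_t,\qquad\eta_t=\frac{c\gamma_t}{B_t},\quad d_t=C\gamma_t^{1+\alpha}(1+\omega_t).$$
Put $\bar\omega=\max_{S\le t<T}\omega_t$. Since $\omega_t\le B_t$, the numbers $\eta_t\omega_t$ are bounded. So there is $C_2\ge C_1$ such that, for $S\le t<T$, the inequality $r_t\le C_1\bar\omega$ implies $r_{t+1}\le C_2\bar\omega+d_t$.

Define $U_t=r_t-C_2\bar\omega-\sum_{j=S}^{t-1}d_j$. If $U_{t+1}>0$, then $r_t>C_1\bar\omega$, and therefore
$$U_{t+1}\le U_t-\eta_t(r_t^2-C_1^2\bar\omega^2)\le U_t.$$
Thus $U_t>0$. As $r_t\ge U_t+C_1\bar\omega$, we get $U_{t+1}\le U_t-\eta_tU_t^2$, and hence $1/U_{t+1}\ge1/U_t+\eta_t$. Working backwards from $T$ shows that $U_T\le(\sum_{t=S}^{T-1}\eta_t)^{-1}$. Since $\sum_{t=S}^{T-1}d_t\le C\sum_{t=S}^{T-1}\gamma_t^{1+\alpha}+C\bar\omega$, this proves (2.3).

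We have $\sum_t\gamma_t/B_t\ge\sum_t\gamma_t/(1+\sum_{j<t}\gamma_j)=\infty$. Letting $T\to\infty$ and then $S\to\infty$ gives the bound on $\limsup R_t$. Lastly, convexity and Lemma 1 give $\mathbb E[\Delta(\bar g_T)]\le CB_T/\sum_{t<T}\gamma_t$, which tends to zero if $\varepsilon_t\to0$. $\square$

### 3.2 Proofs for the Sharp Threshold

Take $\mathcal X$ to be the closed ball of radius $2$ in $\ell^2$ and $G(x,x')=\langle x,x'\rangle$, so that $\mathcal H_G=\ell^2$. Fix orthonormal vectors $e_0$ and $e_k,e_k'$ for $k\ge1$. We use distributions of the form
$$x=e_0+\sum_{k\ge1}\sigma_k\zeta_ke_k,\qquad\rho(1|x)=\tfrac34.\tag{3.3}$$
Here $\sum_k\sigma_k^2\le1$, and the $\zeta_k\in\{0,\pm1\}$ are independent and symmetric with $\mathbb P(\zeta_k\ne0)=\pi_k$.

The function $\psi(u)=\frac34\phi(u)+\frac14\phi(-u)$ is coercive and has $\psi'(0)<0$. Fix a minimizer $u_*>0$. Then the problem is well specified with $g_{\mathcal H}=u_*e_0$, and
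$$\mathrm{er}(g)-\mathrm{er}^*=\tfrac12\rho_{\mathcal X}\{g<0\}\le\frac{\Delta(g)}{2(\psi(0)-\psi(u_*))}.\tag{3.4}$$
The constant of Theorem 1 is the same for all these problems.

**Lemma 3.** *Let $\phi$ have order $q$, let $\{\varepsilon_t\}$ be nonincreasing, and suppose $B_t\to\infty$. Let $D\ge1$, and let $\mathcal T$ be an infinite set of times at which $\omega_t\le1$. Then there are $\delta>0$, times $T_1<T_2<\cdots$ in $\mathcal T$, a distribution (3.3) and an oblivious $\{\varepsilon_t\}$-contaminated stream with the following property. With $N_k=\{t\le T_k:B_t\ge B_{T_k}/2\}$, for all large $k$,*
$$\max_{t\in N_k}R_t\le D\omega_{T_k}\quad\Longrightarrow\quad\max_{t\in N_k}\mathbb E[\mathrm{er}(g_t)]-\mathrm{er}^*\ge\frac{\delta\,\omega_{T_k}}{32}.\tag{3.5}$$

*Proof.* **Construction.** Choose $s_0>0$ with $\phi'(s_0)<0$, and $M>u_*$ with $\psi(M)-\psi(u_*)\ge8D$. Set
$$\mu=\tfrac1{11}\min\{|\phi'(s_0)|/8,\ s_0/2\},\qquad\Lambda=6\mu^{2-q}/c_\phi.$$
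Put $b_k=B_{T_k}^{1/2}$, $\sigma_k=M/(\mu b_k)$ and $\pi_k=\delta\omega_{T_k}$, where $\delta\in(0,1]$ is fixed below. Take the $T_k$ so large and sparse that $\sum_k\sigma_k^2\le1$, $b_{k+1}^2>2b_k^2$ and $\Lambda b_k^{2-q}\le b_k^2/4$. The sets $N_k$ are then disjoint.

For each $k$, write $T=T_k$ and $b=b_k$, and define two disjoint intervals in $N_k$:
$$I=\{t:b^2/2\le B_t<3b^2/4\},\qquad I'=\{t<T:B_t\ge b^2-\Lambda b^{2-q}\}=[S,T).$$
On $I$, let $Q_t$ be the point mass at $(e_k'/b,\,1)$. On $I'$, let it be the point mass at $(e_k+e_k',\,-1)$. At all other times let $Q_t=\rho$. Realize the stream with independent indicators $\chi_t$ of mean $\varepsilon_t$, where $\chi_t=1$ means that $z_t$ is drawn from $Q_t$.

**Three likely events.** Let $k$ be large and assume the left side of (3.5). The first event is
$$\sum_{t\in I}\gamma_t\chi_t\ge b^2/8,\qquad\sum_{t\in I'}\gamma_t\chi_t\ge\Lambda b^{2-q}/2.\tag{3.6}$$
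The two sums have means $b^2/4+o(1)$ and $\Lambda b^{2-q}+o(1)$. Their variances are bounded by a tail of $\sum\gamma_t^2$. As $b^{2-q}\ge1$, (3.6) has probability at least $7/8$.

Next we bound the total movement along $e_k$ caused by clean examples during $I'$, namely
$$Y=\sum_{t\in I'}\gamma_t(1-\chi_t)\,|\phi'(y_tg_t(x_t))|\,|\langle x_t,e_k\rangle|.$$
For any $g$ we have $\int_{\zeta_k\ne0}\phi(yg(x))\,d\rho\le\pi_k\psi(u_*)+\Delta(g)$. By Cauchy–Schwarz and (3.2),
$$\int_{\zeta_k\ne0}|\phi'(yg(x))|\,d\rho\le C\sqrt{\pi_k(\pi_k+\Delta(g))},$$
where $C$ depends only on $\phi$. Monotonicity of $\varepsilon_t$ gives $\sum_{I'}\gamma_t\le\Lambda b^{2-q}/\varepsilon_T=\Lambda b^2/\omega_T$. Using Jensen's inequality and $R_t\le D\omega_T$, we obtain
$$\mathbb E[Y]\le\frac{\Lambda b^2}{\omega_T}\,\sigma_k\,C\sqrt{\delta D}\,\omega_T=\frac{C\Lambda M\sqrt{\delta D}}{\mu}\,b.$$
Fix $\delta$, depending only on $\phi$ and $D$, so that this is at most $\mu b/8$. The second event, $Y\le\mu b$, then has probability at least $7/8$.

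Finally, Jensen's inequality gives $\Delta(g)\ge\psi(\langle g,e_0\rangle)-\psi(u_*)$. Since $R_S,R_T\le D$, the third event
$$\langle g_S,e_0\rangle<M,\qquad\langle g_T,e_0\rangle<M\tag{3.7}$$
has probability at least $3/4$. All three events hold together with probability at least $1/2$. We now work on their intersection.

**Storing the norm.** Let $s_t=\langle g_t,e_k'\rangle/b$. It is zero at the start of $I$, and on $I$ it obeys $s_{t+1}=s_t-\chi_t\gamma_tb^{-2}\phi'(s_t)$. If $s_t\le s_0$, the increment is at least $\chi_t\gamma_tb^{-2}|\phi'(s_0)|$. If $s_t>s_0$, then $s_{t+1}\ge s_t-C\gamma_t(1+s_t)\ge s_0/2$, because $\gamma_t$ is small.

By induction and (3.6), the value at the end of $I$ is at least $\min\{|\phi'(s_0)|/8,s_0/2\}$. It does not change between $I$ and $I'$, so $s_S\ge11\mu$.

**Moving it.** Let $u_t=\langle g_t,e_k\rangle/b$. We claim that $|u_S|\ge\mu$ or $|u_T|\ge\mu$. Suppose that $|u_S|<\mu$, and put $v_t=s_S-s_t$ for $S\le t\le T$. A contaminated step in $I'$ changes $s_t$ and $u_t$ by the same amount. Since $Y\le\mu b$, it follows that $u_t\le2\mu-v_t$. Thus $s_t+u_t$ is also bounded below: we have $|u_t+v_t|\le2\mu$, and so $s_t+u_t\ge9\mu-2v_t$. Therefore
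$$v_{t+1}-v_t=-\chi_t\gamma_tb^{-1}\phi'\big(-b(s_t+u_t)\big)\ge-\chi_t\gamma_tb^{-1}\phi'\big(b(2v_t-9\mu)\big).$$
If $v_t\le4\mu$, then (2.2) shows that the increment is at least $\chi_t\gamma_tc_\phi\mu^{q-1}b^{q-2}$. If $v_t>4\mu$, then $v_{t+1}\ge v_t-C\gamma_t(1+v_t)\ge3\mu$. By induction and (3.6),
$$v_T\ge\min\{c_\phi\mu^{q-1}\Lambda/2,\ 3\mu\}=3\mu.$$
Hence $u_T\le-\mu$, which proves the claim.

**The resulting error.** At one of the times $t\in\{S,T\}$ we therefore have $\sigma_k|\langle g_t,e_k\rangle|\ge M>\langle g_t,e_0\rangle$. For a fresh input, the $k$-th term of $g_t(x)$ is at most $-M$ with probability $\pi_k/2$. The sum of the terms with index $j\notin\{0,k\}$ is symmetric and independent of it. So $\rho_{\mathcal X}\{g_t<0\}\ge\pi_k/4$.

By (3.4), the expected excess misclassification errors at $S$ and $T$ add up to at least $\pi_k/16$. This proves (3.5). $\square$

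**Proof of Theorem 2.** Theorem 1 gives (i)$\Rightarrow$(ii). A convex loss with $\phi'(0)<0$ is classification calibrated: if $\mathcal E(f_n)$ tends to its infimum over measurable functions, then $\mathrm{er}(f_n)\to\mathrm{er}^*$ [2]. Since $\mathrm{er}$ is bounded, (ii)$\Rightarrow$(iii).

Suppose (i) fails. Then $B_t\to\infty$. Indeed, if $B_t$ were bounded, the nonincreasing sequence $\varepsilon_t$ would have a positive limit, contradicting $\sum\gamma_t=\infty$. Fix $0<\omega<\min\{1,\limsup\omega_t\}$, and define recursively
$$\tilde B_t=1+\sum_{j<t}\gamma_j\tilde\varepsilon_j,\qquad\tilde\varepsilon_t=\min\{\varepsilon_t,\ \omega\tilde B_t^{-q/2}\},\qquad\tilde\omega_t=\tilde\varepsilon_t\tilde B_t^{q/2}\le\omega.$$
The sequence $\tilde\varepsilon_t$ is nonincreasing, and every $\{\tilde\varepsilon_t\}$-contaminated stream is $\{\varepsilon_t\}$-contaminated.

The set $\mathcal T=\{t:\tilde\omega_t=\omega\}$ is infinite. Otherwise $\tilde\varepsilon_t=\varepsilon_t$ eventually, so $\tilde B_t/B_t\to1$ and $\limsup\tilde\omega_t>\omega$, which is impossible. As before, it follows that $\tilde B_t\to\infty$.

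Let $C$ be the constant of Theorem 1 for the problems (3.3). Apply Lemma 3 to $\{\tilde\varepsilon_t\}$ and $\mathcal T$, with $D=C+1$. By Theorem 1, the left side of (3.5) holds for all large $k$. Hence $\limsup\mathbb E[\mathrm{er}(g_t)]\ge\mathrm{er}^*+\delta\omega/32$, and (iii) fails. $\square$

**Proof of Theorem 3.** If $\beta\ge1-\theta$, then $B_t=O(\log t)$ and $\omega_t\to0$. If $\beta<1-\theta$, then $B_t\asymp t^{1-\theta-\beta}$ and $\omega_t\asymp t^{-(q+2)(\beta-\beta^*)/2}$. This gives the threshold. For the upper bound, take $S=\lceil T/2\rceil$ in (2.3). The last term there is $O(T^{-\beta})=O(\omega_T)$.

For the lower bound, apply Lemma 3 with $D=1$. We have $\omega_t\asymp\omega_{T_k}$ on $N_k$. If $R_t/\omega_t\to0$, the left side of (3.5) would hold for large $k$. Its right side and (3.4) would then give $\max_{N_k}R_t\ge c\,\omega_{T_k}$, a contradiction. $\square$

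### 3.3 Proof for Universal Kernels

Let $y^*(x)$ be the Bayes label. Replacing $y$, $g$ and $G(x,x')$ by $y^*(x)y$, $y^*g$ and $y^*(x)G(x,x')y^*(x')$ leaves the algorithm unchanged. The new kernel is bounded and measurable with separable RKHS, which is all we use. So we may assume $\rho(1|x)=1-p(x)$. The excess misclassification error is then at least
$$W(g)=\int_{\{g<0\}}(1-2p)\,d\rho_{\mathcal X}.$$
We first steer a deterministic flow to a large value of $W$, and then show that Algorithm 1 follows it.

**States.** A *state* is a measurable family $\nu=(\nu_x)$ of probability measures on $\mathbb R$, all supported in one bounded interval. A bounded function $u$ is identified with the family of point masses at $u(x)$. We write $\nu+u$ for the state obtained by translating each $\nu_x$ by $u(x)$, and put
$$W(\nu)=\int(1-2p(x))\,\nu_x((-\infty,0))\,d\rho_{\mathcal X}.$$
We say that $\nu^n\to\nu$ if $\iint f\,d\nu^n_x\,d\rho_{\mathcal X}\to\iint f\,d\nu_x\,d\rho_{\mathcal X}$ for every measurable $f(x,s)$ that is continuous in $s$ and satisfies $|f|\le C(1+|s|)$. By Vitali's theorem, $u_n\to u$ in $L^1(\rho_{\mathcal X})$ implies $\nu+u_n\to\nu+u$.

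**Controls.** A *control* is a pair $\lambda=(\lambda_+,\lambda_-)$ of bounded nonnegative measurable functions on $\mathcal X$. Its cost is $|\lambda|=\int(\lambda_++\lambda_-)\,d\rho_{\mathcal X}$. Let $\rho^\lambda$ be obtained by adding to $\rho$ the measures $\lambda_\pm\rho_{\mathcal X}$ at the labels $\pm1$ and dividing by $1+|\lambda|$. This is a contamination of $\rho$ at level at most $|\lambda|$. Define
$$\psi_x^\lambda(s)=(1-p(x)+\lambda_+(x))\phi(s)+(p(x)+\lambda_-(x))\phi(-s),\qquad\psi_x=\psi_x^0,$$
$$F_\nu^\lambda(v)=\frac1{1+|\lambda|}\iint\psi_x^\lambda(s+v(x))\,d\nu_x(s)\,d\rho_{\mathcal X}(x),\qquad v\in\mathcal H_G.$$

Fix $\varepsilon\in(0,\frac12]$. A *schedule* is a family of controls $\lambda(\tau)$, $0\le\tau\le\tau_*$, of cost at most $\varepsilon$ and constant on each of finitely many intervals. It drives the flow
$$\dot v(\tau)=-\nabla F_\nu^{\lambda(\tau)}(v(\tau)),\qquad v(0)=0.\tag{3.8}$$
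We use a standard fact [3, Chapter III]: the gradient flow of a convex $C^1$ function on a Hilbert space has a unique Lipschitz solution, along which the function tends to its infimum.

Let $V(\nu)$ be the supremum of $W(\nu+v(\tau_*))$ over all schedules. The empty schedule and concatenation of schedules give
$$V(\nu)\ge W(\nu),\qquad V(\nu)\ge V(\nu+v(\tau_*)).\tag{3.9}$$
For the claims about Bayes labels, we allow only controls with $\lambda_-=0$. The lemmas below hold with this restriction too, with $\sigma=1$ in Lemma 6.

**Lemma 4.** *If $\nu^n\to\nu$, then $\liminf V(\nu^n)\ge V(\nu)$.*

*Proof.* Fix a schedule, and let $v_n,v$ solve (3.8) for $\nu^n,\nu$. Monotonicity of $\nabla F_{\nu^n}^{\lambda(\tau)}$ gives
$$\|v_n(\tau_*)-v(\tau_*)\|_G\le\int_0^{\tau_*}\big\|\nabla F_{\nu^n}^{\lambda(\tau)}(v(\tau))-\nabla F_\nu^{\lambda(\tau)}(v(\tau))\big\|_G\,d\tau.$$
The integrand is uniformly bounded, by (3.2) and the test function $f=|s|$. For fixed $\tau$ it equals $\|\Theta_n\|_G$, where $\Theta_n=\int\vartheta_n(x)G_x\,d\rho_{\mathcal X}$ and $\vartheta_n\to0$ weakly in $L^1$. Hence $\Theta_n\to0$ pointwise and boundedly. A weakly convergent sequence in $L^1$ is uniformly integrable, so
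$$\|\Theta_n\|_G^2=\int\vartheta_n\Theta_n\,d\rho_{\mathcal X}\to0.$$
It follows that $v_n(\tau_*)\to v(\tau_*)$ in $\mathcal H_G$, and therefore uniformly.

The indicator of $(-\infty,0)$ is an increasing limit of bounded Lipschitz functions. Testing with these gives $\liminf W(\nu^n+v_n(\tau_*))\ge W(\nu+v(\tau_*))$. Take the supremum over schedules. $\square$

Given $\nu$ and $\lambda$, let $u^\lambda(x)$ minimize $\Psi_x(u)=\int\psi_x^\lambda(s+u)\,d\nu_x(s)$. Put $\bar\phi(s)=\phi(s)+\phi(-s)$. Then $\psi_x^\lambda-p_0\bar\phi$ is convex and nonnegative. By (3.2) and strict convexity of $\bar\phi$, the function $u^\lambda$ is unique, bounded and measurable.

For each $r>0$, the difference $\bar\phi'(s+r)-\bar\phi'(s)$ has a positive lower bound on any bounded interval. So there is $c_r>0$ such that
$$\Psi_x(u)-\Psi_x(u^\lambda(x))\ge c_r\big(|u-u^\lambda(x)|-r\big)\quad\text{for all }x,u.\tag{3.10}$$

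**Lemma 5.** *Let $\delta:\mathcal X\to[0,1]$ be measurable with $|\delta\lambda|<\varepsilon$. Then*
$$V(\nu)\ge V\big((1-\delta)(\nu+u^0)+\delta(\nu+u^\lambda)\big),$$
*where the state on the right is a mixture of two measures at each $x$.*

*Proof.* First suppose $|\lambda|\le\varepsilon$, and run (3.8) with the constant control $\lambda$. By density of $\mathcal H_G$ in $L^2$,
$$\inf F_\nu^\lambda=(1+|\lambda|)^{-1}\int\Psi_x(u^\lambda(x))\,d\rho_{\mathcal X}.$$
So (3.10) gives $v(\tau)\to u^\lambda$ in $L^1$ as $\tau\to\infty$. By (3.9) and Lemma 4,
$$V(\nu)\ge V(\nu+u^\lambda).\tag{3.11}$$

For the general case, take increasing finite partitions generating the Borel sets. Since $\rho_{\mathcal X}$ has no atoms, there is a set $S_n$ meeting each cell $A$ of the $n$-th partition in measure $\int_A\delta\,d\rho_{\mathcal X}$. Then $\mathbf 1_{S_n}\to\delta$ weak\* in $L^\infty$.

For large $n$, the control $\mathbf 1_{S_n}\lambda$ has cost below $\varepsilon$. Its minimizer is $u^\lambda$ on $S_n$ and $u^0$ elsewhere. The corresponding translates of $\nu$ converge to the mixture in the statement. Apply (3.11) to each of them, and then Lemma 4. $\square$

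Let $Z$ be an auxiliary bounded random variable whose law depends measurably on $x$. Expectations involving $Z$ are taken at fixed $x$. Let $m_Z(x)$ be the unique solution of
$$\mathbb E\,\psi_x'(m_Z+Z)=0,$$
and let $[Z]$ be the state given by the law of $m_Z+Z$. Increasing $Z$ can only decrease $m_Z$. By density, $m_0=g_{\mathcal H}$ almost everywhere. The next lemma adds one rare jump to $Z$.

**Lemma 6.** *Let $\sigma\in\{\pm1\}$ and $J,d>0$. Let $\xi$ be independent of $Z$ and Bernoulli with mean $\delta(x)$. Suppose that*
$$-\mathbb E\,\phi'\big(J+\sigma(m_Z+Z)\big)\ge d\ \text{ wherever }\delta(x)>0,\qquad LJ^\alpha\sup\delta<\varepsilon d.$$
*Then $V([Z])\ge V([Z+\sigma J\xi])$.*

*Proof.* Set $\lambda_{-\sigma}=0$. Set $\lambda_\sigma=0$ where $\delta=0$, and elsewhere
$$\lambda_\sigma=\frac{\sigma\,\mathbb E\,\psi_x'(m_Z+Z+\sigma J)}{-\mathbb E\,\phi'(J+\sigma(m_Z+Z))}\in\Big[0,\frac{LJ^\alpha}d\Big].$$
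The range follows because $\psi_x'$ is increasing and $\alpha$-Hölder with constant $L$. Thus $|\delta\lambda|<\varepsilon$.

For $\nu=[Z]$ we have $u^0=0$, and the choice of $\lambda$ makes $u^\lambda=\sigma J$ wherever $\delta>0$. Lemma 5 leads from $[Z]$ to the law of $m_Z+Z+\sigma J\xi$. Then (3.11) with the zero control leads to $[Z+\sigma J\xi]$. $\square$

**Lemma 7.** *For every $\varepsilon\in(0,\frac12]$, we have $V(g_{\mathcal H})\ge\int(1-2p)w\,d\rho_{\mathcal X}$, with $w$ and the restriction on labels as in Theorem 4.*

*Proof.* We have $\psi_x'(0)=-(1-2p)a$ and $0\le m_0\le\phi(0)/(p_0a)$. Put $M_0=1+\phi(0)/(p_0a)$. Then
$$\psi_x'(M_0)\ge c_0:=p_0\big(\bar\phi'(M_0)-\bar\phi'(M_0-1)\big)>0.$$

*Part (a).* Choose $J>0$ with $LJ^\alpha\le p_0a/2$. If $Z\ge0$ and $m_Z(x)\ge0$, then
$$(1-p)\,\mathbb E\phi'(m_Z+Z)=p\,\mathbb E\phi'(-m_Z-Z)\le-p_0a.$$
So the first hypothesis of Lemma 6 holds at $x$, with $\sigma=1$ and $d=p_0a/2$.

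By Chebyshev's inequality there is $\Lambda$, depending only on $\phi$ and $p_0$, such that for all $K\ge2\Lambda$,
$$\mathbb P\big(J\cdot\mathrm{Bin}(K,\Lambda/K)<M_0\big)<\frac{c_0}{c_0+a}.$$
Starting from $Z=0$, apply Lemma 6 a total of $K$ times, with $K$ large. Each time, take $\delta=\Lambda/K$ where the current $m_Z$ is nonnegative, and $\delta=0$ elsewhere.

If $m_Z(x)\ge0$ at the end, all $K$ steps were active at $x$. Then
$$0=\mathbb E\psi_x'(m_Z+Z)\ge c_0\mathbb P(Z\ge M_0)-a\,\mathbb P(Z<M_0)>0,$$
which is impossible. Hence $m_Z<0$ everywhere, and
$$\mathbb P(m_Z+Z<0)\ge\mathbb P(Z=0)\ge(1-\Lambda/K)^K\ge4^{-\Lambda}.$$
Since $V(g_{\mathcal H})\ge V([Z])\ge W([Z])$, we can take $w=4^{-\Lambda}$.

*Part (b).* Now $\phi'\le0$. Fix $M\ge M_0$ and $r\in(0,1)$, and put
$$\tilde w(x)=\frac{(1-r)\psi_x'(M)}{\psi_x'(M)-\psi_x'(0)}\ \ge\ w_1:=\frac{(1-r)c_0}{c_0+a}.$$
Choose $J>0$ with $\phi'(J)<0$, and an integer $N\ge0$ with $\phi'(M+M_0-NJ)<0$. If $\phi'<0$ everywhere, take $N=0$. In that case only Bayes labels will be used.

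First add $N$ jumps with $\sigma=-1$, size $J$ and a small constant probability $\delta_1$. At each step $Z\le0$, so $m_Z\ge0$, and $\mathbb P(Z=0)\ge\frac12$. Thus Lemma 6 applies with $d=|\phi'(J)|/2$. Call the result $Z'$, and take $\delta_1$ so small that also $L\,\mathbb E|Z'|^\alpha<rc_0$. Then $\mathbb E\psi_x'(M_0+Z')>0$, so $m_{Z'}\le M_0$.

Next add $K$ jumps with $\sigma=1$, size $M$ and probability $\delta=1-\tilde w^{1/K}$. At each step $Z=Z'+Z''$, where $Z''\ge0$ is independent of $Z'$ and $\mathbb P(Z''=0)\ge w_1$. Hence $m_Z\le M_0$ and $\mathbb P(Z=-NJ)\ge w_1\delta_1^N$. We may therefore take
$$d=w_1\delta_1^N\,|\phi'(M+M_0-NJ)|.$$
This does not depend on $K$, while $\sup\delta\to0$ as $K\to\infty$. So Lemma 6 applies for large $K$.

At the end, $Z''=0$ with probability $\tilde w$, and $Z''\ge M$ otherwise. Consequently
$$\mathbb E\psi_x'(Z)\ge\tilde w\psi_x'(0)+(1-\tilde w)\psi_x'(M)-L\,\mathbb E|Z'|^\alpha=r\psi_x'(M)-L\,\mathbb E|Z'|^\alpha>0.$$
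Thus $m_Z<0$ and $\mathbb P(m_Z+Z<0)\ge\tilde w$. Finally let $r\to0$ and $M\to\infty$. Since $\phi'(M)\to0$, we have $\psi_x'(M)\to p\ell$, and so $\tilde w\to w$. $\square$

It remains to return to Algorithm 1. Fix a schedule, extend it by the zero control, and let $v$ solve (3.8) with $\nu=g_{\mathcal H}$. Take an oblivious stream with $\varepsilon_t=0$ for all large $t$.

For a large $n$, put $\tau_t=\sum_{j=n}^{t-1}\gamma_j$, and let $n'$ be the first $t\ge n$ with $\tau_t\ge\tau_*$. Modify the stream by drawing $z_t$, for $n\le t<n'$, from
$$\rho_t=\frac1{\gamma_t}\int_{\tau_t}^{\tau_{t+1}}\rho^{\lambda(\tau)}\,d\tau.$$
Each $\rho_t$ is a deterministic contamination of $\rho$ at level at most $\varepsilon$.

**Lemma 8.** *As $n\to\infty$, $\|g_{n'}-g_{\mathcal H}-v(\tau_*)\|_{L^1}\to0$ in probability.*

*Proof.* The modification does not affect $g_n$. Theorem 1, with $q=1+\alpha$, gives $R_n\to0$. By (3.10), $\mathbb E\|g_n-g_{\mathcal H}\|_{L^1}\to0$.

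Let $\mathcal E_t$ be the generalization error under $\rho_t$. The controls are bounded and $p\ge p_0$, so $\rho^{\lambda(\tau)}\le C\rho$. Hence the gradient of the error under $\rho^{\lambda(\tau)}$ is $\alpha$-Hölder from $L^1$ to $\mathcal H_G$, uniformly in $\tau$. Put $h_t=g_n+v(\tau_t)$. As $v$ is Lipschitz, (3.8) gives
$$h_{t+1}=h_t-\gamma_t\big(\nabla\mathcal E_t(h_t)+\iota_t\big),\qquad\|\iota_t\|_G\le A_n:=C\Big(\|g_n-g_{\mathcal H}\|_{L^1}+\sup_{j\ge n}\gamma_j\Big)^\alpha.$$
By (3.2) and Hölder continuity,
$$\mathbb E_t|\phi'(y_tg_t(x_t))|^2\le C\big(1+\mathcal E(g_n)+\|g_t-h_t\|_G^2\big).$$
Expand the square and use $\langle g_t-h_t,\nabla\mathcal E_t(g_t)-\nabla\mathcal E_t(h_t)\rangle_G\ge0$. This yields
$$\mathbb E_t\|g_{t+1}-h_{t+1}\|_G^2\le(1+C\gamma_t)\|g_t-h_t\|_G^2+\gamma_tA_n^2+C\gamma_t^2(1+\mathcal E(g_n)).$$
Since $g_n=h_n$ and $\tau_{n'}\to\tau_*$, iteration gives
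$$\mathbb E_n\|g_{n'}-h_{n'}\|_G^2\le C\Big(A_n^2+(1+\mathcal E(g_n))\sum_{t\ge n}\gamma_t^2\Big),$$
which tends to zero in probability. Also $h_{n'}\to g_{\mathcal H}+v(\tau_*)$ in $L^1$, in probability. $\square$

**Proof of Theorem 4.** Put $W^*=\int(1-2p)w\,d\rho_{\mathcal X}$, and start from the clean stream. At stage $k$, Lemma 7 with $\varepsilon=2^{-k}$ provides a schedule with $W(g_{\mathcal H}+v(\tau_*))>W^*-2^{-k}$.

The functional $W$ is lower semicontinuous in $L^1$. By Lemma 8, we can insert this schedule after all earlier ones, so late that its end time $n_k'$ satisfies
$$\mathbb P\big(W(g_{n_k'})\le W^*-2^{-k}\big)\le2^{-k}.$$
Later stages do not change this probability. The resulting stream is oblivious, has $\varepsilon_t\to0$ and $Q_t\ll\rho$, and uses only Bayes labels whenever the schedules do. The Borel–Cantelli lemma gives (2.4). $\square$

## 4 Conclusion

We have determined which nonincreasing contamination levels the last iterate of unregularized online classification tolerates. The deciding quantity is $\varepsilon_tB_t^{q/2}$, which combines the present level, the accumulated contamination and the growth of the loss. The condition $\varepsilon_t\to0$ suffices for the averaged iterate. It does not suffice for the last iterate on any problem covered by Theorem 4 whose Bayes error is below $\frac12$.

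Several questions remain. First, Theorem 2 is a worst-case statement over kernels, and Theorem 4 gives no rate for $\varepsilon_t$. The threshold for a fixed Gaussian or Sobolev kernel is open. Second, we do not know whether the value $\int(3p-4p^2)\,d\rho_{\mathcal X}$ in Example 2 can be exceeded. Third, the pairwise algorithm of [18] keeps every contaminated example in its history, and it would be interesting to know whether this changes the threshold.
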